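\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\swapnumbers
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathbb V}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Log}{Log}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A Chibisov--O'Reilly Theorem for L\'evy Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy process is observed at $n$ equidistant times with a fixed step. Nickl and Rei\ss{} (2012) proved a Donsker theorem for the distribution function $N$ of its L\'evy measure outside a fixed neighbourhood of the origin. We construct an estimator $\hat N_n$ for which this neighbourhood can be removed. For a nonparametric class of infinite activity processes, including Gamma and self-decomposable processes in the $\sqrt n$-regime, the weighted process $\sqrt n\,w(\hat N_n-N)$ converges in law in $\ell^\infty(\R\setminus\{0\})$ if and only if
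\[
\int_0^1\exp\big(-c\,m(t)/w(t)^2\big)\,\frac{dt}t<\infty\quad\text{for all }c>0.
\]
Here $m(t)$ is the probability that no jump of modulus above $t$ occurs in one step. Away from the origin the same estimator satisfies the Donsker theorem without any moment condition and without any smoothness of the L\'evy density. The main tool is a damped empirical characteristic function, tuned separately at each dyadic scale of jump sizes.

\medskip
\noindent\textit{MSC 2020 subject classification}: Primary: 60F17; Secondary: 60G51, 62G20.

\noindent\textit{Key words and phrases}: weighted uniform central limit theorem, integral test, nonlinear inverse problem, small jumps.
\end{abstract}

\section{Introduction}

The theorem of Chibisov (1964) and O'Reilly (1974) describes how far Donsker's theorem can be sharpened near a boundary point. For a positive nondecreasing function $q$, the uniform empirical process divided by $q$ converges uniformly on $(0,1/2]$ exactly when $\int_0^{1/2}\exp(-cq(t)^2/t)\,dt/t$ is finite for all $c>0$. It is bounded in probability exactly when the integral is finite for some $c$, see Cs\"org\H{o} et al.\ (1986).

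This article proves an analogue for the L\'evy measure $\nu$ of a L\'evy process observed at times $0,\Delta,\dots,n\Delta$, with $\Delta>0$ fixed. The target is $N(t)=\nu(I_t)$, where $I_t=[t,\infty)$ for $t>0$ and $I_t=(-\infty,t]$ for $t<0$. Nickl and Rei\ss{} (2012, Theorem 2) obtained a Donsker theorem for an estimator of $N$ on $\{|t|\ge\zeta\}$, for fixed $\zeta>0$. They assume a moment of order $2+\eps$, a bounded density of $x\nu$ whose Fourier transform is $O(1/|u|)$, and slow polynomial decay of the characteristic function $\phi$ of the increments. The restriction to $|t|\ge\zeta$ leaves out the singularity of $N$, which is what distinguishes an infinite activity process from a compound Poisson process.

We determine exactly which monotone weights make the limit theorem valid up to this singularity. The estimator does not depend on the weight and uses no knowledge of the drift or of the jump activity. On $\{|t|\ge\zeta\}$ it has the limit found by Nickl and Rei\ss{}, and there we need neither their moment condition nor their Fourier decay condition on $x\nu$.

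\medskip

The closest earlier results are as follows. Buchmann and Gr\"ubel (2003) proved a functional central limit theorem for compound Poisson processes of known intensity. Coca (2018) proved one in $\ell^\infty(\R)$ for compound Poisson processes with all parameters unknown, under logarithmic moment and continuity conditions and allowing lattice atoms. His theorem includes the origin, but $\nu$ is finite there. Nickl, Rei\ss{}, S\"ohl and Trabs (2016) cover much more general L\'evy processes, but require $\Delta\to0$. Trabs (2015) showed that the covariance of Nickl and Rei\ss{} is the semiparametric information bound, and Trabs (2014) related the decay of $\phi$ to the behaviour of $x\nu$ at zero. The underlying spectral method goes back to Belomestny and Rei\ss{} (2006) and Neumann and Rei\ss{} (2009). We know of no functional limit theorem for $N$ up to the origin when $\nu$ is infinite and $\Delta$ is fixed.

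\medskip

The main difficulty can be seen from a count. Let $m(t)$ be the probability that a step contains no jump of modulus above $t$. About $nm(t)$ increments lie within distance $t$ of the drift, and an exact result requires estimating $N(t)$ until $nm(t)$ is of order one. However, $|\phi(1/t)|$ is of order $m(t)$, while the empirical characteristic function has noise of order $n^{-1/2}$. Its logarithm can therefore be linearised only while $nm(t)^2$ is large.

To close this gap we discard, at frequency $u$, the observations whose distance from the drift is much larger than $1/|u|$. This lowers the noise and also removes the need for moments. In the spatial domain it is a kernel estimator whose bandwidth varies with the observation, in the spirit of Breiman, Meisel and Purcell (1977). The drift is located by the closest pair of observations, an extreme case of the mode estimator of Venter (1967). As in Coca (2018), we use the logarithm of the characteristic function rather than its derivative. From Nickl and Rei\ss{} (2012) we take the bound on the density of the increments and the idea that deconvolution must be shown to be pseudo-local. Here pseudo-locality comes from finite differences of $\log\phi$, which need no smoothness of $\nu$.

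Section \ref{S2} defines the estimator and states the result. Section \ref{S3} discusses the assumptions and examples. Section \ref{S4} contains the proof.

\section{The Setting and Main Result}\label{S2}

Let $X_1,\dots,X_n$, $n\ge2$, be the observed increments of a real L\'evy process of finite variation. They are i.i.d.\ with law $P$ and characteristic function
\[
\phi(u)=\exp\big(\Delta(i\gamma u+\psi(u))\big),\qquad \psi(u)=\int(e^{iux}-1)\,\nu(dx).
\]
Both $\gamma\in\R$ and $\nu$ are unknown. Put
\[
m(t)=\exp\big(-\Delta\nu(\{|x|>t\})\big),\qquad t>0.
\]
We write $\F\mu(u)=\int e^{iux}\mu(dx)$, $\|\cdot\|_p$ for the norm of $L^p(\R)$, and $\TV(f)$ for the total variation of a function. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided inequalities up to constants.

Fix an even $C^\infty$-function $\omega:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $a_j=2^{-j}$ and
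\[
\chi_0(x)=1-\omega(x/2),\qquad \chi_j(x)=\omega(x/4)-\omega(x/2)\quad(j\ge1).
\]
All $\chi_j$ vanish on $[-1,1]$, those with $j\ge1$ are supported in $[-4,4]$, and $\sum_{j\ge0}\chi_j(x/a_j)=1$ for $x\ne0$.

Let $(k,l)$ be the first pair $k<l$ minimising $|X_k-X_l|$, and estimate $\Delta\gamma$ by $\hat\gamma=X_k$. For $j\ge0$ let $\hat\gamma_j$ be $\hat\gamma$ rounded to a nearest point of $a_j\mathbb Z$, and set
\[
\hat n_j=\#\{k:|X_k-\hat\gamma|\le a_j\},\quad r_j=\max(2,\lfloor\log_4\hat n_j\rfloor),\quad U_j=r_j2^{r_j},\quad W_j=r_j^22^{r_j}.
\]
The damped empirical characteristic function at scale $j$ is
\[
\hat\phi_j(u)=\frac1n\sum_{k=1}^ne^{iuY_{jk}}\,\omega(uY_{jk}/W_j),\qquad Y_{jk}=(X_k-\hat\gamma_j)/a_j .
\]
If it has no zero in $[-U_j,U_j]$, let $\Log\hat\phi_j$ be its continuous logarithm vanishing at zero, and define the real Schwartz function
\[
\hat\nu_j=\Delta^{-1}\F^{-1}\Big[\omega(\cdot/U_j)\big(\Log\hat\phi_j-\log|\hat\phi_j(1)|\big)\Big].
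\]
Otherwise put $\hat\nu_j=0$. With $[y]_k$ denoting $y$ truncated to $[-k,k]$, the estimator is
\begin{equation}\label{est}
\hat N_n(t)=\sum_{j\ge0}\Big[\int f_{j,t}(x)\hat\nu_j(x)\,dx\Big]_{\hat n_j},\qquad f_{j,t}(x)=\chi_j(x)\one_{I_t}(a_jx).
\end{equation}
A term with $j\ge1$ vanishes unless $|t|<4a_j$, so the sum is finite for each $t\neq0$.

\begin{assumption}\label{A1}\mbox{}
\begin{enumerate}
\item $\nu$ has a Lebesgue density, with $|x|\nu(x)\le M$ for some $M<\infty$;
\item $|\phi(u)|\gtrsim(1+|u|)^{-\alpha}$ for some $\alpha\in(0,1/2)$.
\end{enumerate}
\end{assumption}

The second assumption is needed only at the origin. By enlarging $\alpha$ we may use the same exponent in both.

\begin{assumption}\label{A2}\mbox{}
\begin{enumerate}
\item $\sup_u|\psi(\lambda u)-\psi(u)|\to0$ as $\lambda\to1$;
\item there are $0<\beta\le\alpha<1/2$ and $C<\infty$ such that for $0<s\le t\le1$
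\[
\beta\log(t/s)-C\le\Delta\nu(\{s<|x|\le t\})\le\alpha\log(t/s)+C.
\]
\end{enumerate}
\end{assumption}

We show in Section \ref{Smain} that, under Assumption \ref{A1}, the limit
\begin{equation}\label{ht}
h_t=\lim_{U\to\infty}\int\one_{I_t}(\cdot+y)\,\F^{-1}[\omega(\cdot/U)/\phi](y)\,dy
\end{equation}
exists in $L^2(P)$ and has mean zero. It is the function $\F^{-1}[1/\phi(-\cdot)]*\one_{I_t}$ of Nickl and Rei\ss{} (2012). Let $\G$ be their limit process, the centred Gaussian process on $\R\setminus\{0\}$ with covariance
\[
\E\,\G(s)\G(t)=\Delta^{-2}\int h_sh_t\,dP .
\]
A \emph{weight} is a bounded even function $w:\R\setminus\{0\}\to(0,\infty)$ that is nondecreasing on $(0,\infty)$. Put
\[
\mathcal I(w,c)=\int_0^1\exp\Big(-\frac{c\,m(t)}{w(t)^2}\Big)\frac{dt}t .
\]
Convergence in law is understood as in van der Vaart and Wellner (1996), always with a tight Borel limit.

\begin{theorem}\label{T}
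Grant Assumption \ref{A1}.
\begin{enumerate}
\item For every $\zeta>0$, $\sqrt n(\hat N_n-N)\to^{\mathcal L}\G$ in $\ell^\infty(\{|t|\ge\zeta\})$.
\end{enumerate}
Grant also Assumption \ref{A2}, and let $w$ be a weight.
\begin{enumerate}\setcounter{enumi}{1}
\item We have
\[
\sqrt n\,w(\hat N_n-N)\to^{\mathcal L}w\G\quad\text{in }\ell^\infty(\R\setminus\{0\})
\]
if and only if $\mathcal I(w,c)<\infty$ for all $c>0$.
\item We have $\sup_{t\ne0}w(t)|\hat N_n(t)-N(t)|=O_P(n^{-1/2})$ if and only if $\mathcal I(w,c)<\infty$ for some $c>0$.
\end{enumerate}
\end{theorem}

The necessity statements are not specific to $\hat N_n$. We prove them for every estimator $\tilde N_n$ such that each finite-dimensional law of $\sqrt n(\tilde N_n-N)$ converges to a convolution of the corresponding law of $\G$ with some probability measure. This is the form of the limit for all regular estimators wherever the convolution theorem of Trabs (2015) applies.

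\section{Discussion}\label{S3}

\subsection{The regularity conditions}

Nickl and Rei\ss{} (2012) assume Assumption \ref{A1}(a) together with
\[
\int\max(|x|,|x|^{2+\eps})\,\nu(dx)<\infty,\qquad|\psi'(u)|\lesssim(1+|u|)^{-1},\qquad(1+|u|)^{-1+\eps}/\phi\in L^2(\R).
\]
The bound on $\psi'$ implies Assumption \ref{A2}(a). It also gives $|\phi(v)|\asymp|\phi(u)|$ for $v\in[u,2u]$, so the $L^2$-condition yields $|\phi(u)|\gtrsim|u|^{-1/2+\eps}$ for $|u|\geq1$. Hence Theorem \ref{T}(a) covers every process covered by their theorem. Within their class, parts (b) and (c) need only Assumption \ref{A2}(b) in addition.

Assumption \ref{A1} involves no smoothness. Write $k(x)=|x|\nu(x)$. Since $-\log|\phi(u)|=\Delta\int(1-\cos ux)\,\nu(dx)$ is monotone in $\nu$, the assumption holds whenever $k$ is bounded and
\[
\limsup_{x\to0}\Delta\big(k(x)+k(-x)\big)<1/2.
\]
Neither assumption requires even a logarithmic moment. The threshold $1/2$ cannot be raised: Nickl and Rei\ss{} (2012, Section 3.2) show that the variance of $\G(t)$ is infinite for a Gamma process at this threshold.

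\subsection{Examples}

\begin{description}
\item[Compound Poisson Processes.] Here $|\phi|$ is bounded below, so Theorem \ref{T}(a) applies as soon as $x\nu$ has a bounded density.

\item[Gamma Processes.] Let $\nu(x)=\kappa x^{-1}e^{-\lambda x}\one_{x>0}$ with $0<\kappa\Delta<1/2$. Then $m(t)\asymp t^{\kappa\Delta}$ near zero. Consider a weight which near zero equals
\[
w(t)=|t|^{\kappa\Delta/2}\big(\log\log(1/|t|)\big)^{-\vartheta}.
\]
The weighted process converges for $\vartheta>1/2$. For $\vartheta=1/2$ it is bounded in probability but does not converge. For $\vartheta<1/2$ it is not bounded in probability. The same holds after adding any drift and any independent compound Poisson process of the preceding type.

\item[Self-Decomposable Processes.] Here $k$ decreases in $|x|$ on each half-line, so $k(0-)+k(0+)>0$ unless $\nu=0$. All of Theorem \ref{T} applies to every nontrivial pure-jump self-decomposable process with $k(0-)+k(0+)<1/(2\Delta)$.
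\end{description}

These examples are instances of the following criterion.

\begin{proposition}
Let $k$ be bounded. Suppose that on some interval $[-x_0,x_0]$ we have $k=k_1+k_2$, with $k_1$ of bounded variation and $k_2(x)/x$ integrable. Put $\kappa=k_1(0-)+k_1(0+)$. If $\kappa\Delta<1/2$, then Assumptions \ref{A1} and \ref{A2}(a) hold. If moreover $\kappa>0$, then Assumption \ref{A2}(b) holds.
\end{proposition}

\begin{proof}
The density $\nu$ is the sum of $k_1(x)|x|^{-1}\one_{|x|\le x_0}$ and an integrable function. The first summand contributes to $\psi$ a function with derivative $O(1/|u|)$. The second contributes a continuous function with limits at $\pm\infty$. Both contributions satisfy Assumption \ref{A2}(a). Moreover, for every $\eps>0$,
\[
|\nu(\{s<|x|\le t\})-\kappa\log(t/s)|\le\eps\log(t/s)+C_\eps,\qquad0<s\le t\le1 .
\]
This gives Assumption \ref{A2}(b) when $\kappa>0$. It gives Assumption \ref{A1}(b) by \eqref{phim} below, whose proof uses only Assumptions \ref{A1}(a) and \ref{A2}(a).
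\end{proof}

\subsection{Extensions and perspectives}

The lower bound in Assumption \ref{A2}(b) makes the local sample sizes decay geometrically across scales. It excludes finite L\'evy measures, for which see Coca (2018). It also excludes infinite ones with $k(x)\to0$ at zero, and we do not determine the admissible weights in that case. Nor do we treat weights that are unbounded at infinity. Finally, Theorem \ref{T} concerns the estimator \eqref{est}; we do not claim that the undamped estimator of Nickl and Rei\ss{} has the same properties.

\section{Proof of Theorem \ref{T}}\label{S4}

Replacing $(\gamma,\nu)$ by $(\Delta\gamma,\Delta\nu)$, we assume $\Delta=1$. At scale $j$ put $Z_k=(X_k-\gamma)/a_j$. Let $\Pn$ be the empirical measure of the $Z_k$, and let $P_j$, $\nu_j$ and $\phi_j=e^{\psi_j}$ be their law, L\'evy measure and characteristic function. Then
\[
\psi_j(u)=\psi(u/a_j),\qquad|x|\nu_j(x)\le M,\qquad N(t)=\sum_j\int f_{j,t}\,d\nu_j .
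\]
Put $m_j=m(a_j)$ and $n_j=nm_j$. The kernel $K=\F^{-1}\omega$ is an even Schwartz function with integral one, and $K_U=UK(U\cdot)$ has Fourier transform $\omega(\cdot/U)$.

Unless stated otherwise, estimates hold in each of two regimes:
\begin{itemize}
\item[(F)] Assumption \ref{A1} holds, $j$ is fixed, and constants may depend on $j$;
\item[(U)] Assumptions \ref{A1} and \ref{A2} hold, and constants are uniform in $j$.
\end{itemize}
The positive constants $c,C,\eta$ may change from line to line. We begin with two auxiliary lemmas.

\begin{lemma}\label{L1}
The following hold with constants depending only on $M$.
\begin{enumerate}
\item A driftless pure-jump infinitely divisible law with L\'evy density at most $M/|x|$ has, on $\R\setminus\{0\}$, a density at most $M/|x|$. We denote this density of $P_j$ by $p_j$.
\item For $s\in\R$, $V>0$ and $|\lambda-1|\le1/2$,
\[
\|\psi_j(\cdot+s)-\psi_j\|_2^2\lesssim|s|,\qquad\int_{-V}^V|\psi_j(\lambda u)-\psi_j(u)|^2du\lesssim V|\lambda-1| .
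\]
\item For absolutely continuous $G$ and $\lambda>0$, $\int|G(\lambda x)-G(x)|\,|x|^{-1}dx\le|\log\lambda|\,\|G'\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu$ be the law and $\tilde\nu$ its L\'evy measure. If $\tilde\nu$ has compact support, differentiating $\F\mu$ gives $x\mu=(x\tilde\nu)*\mu$, as in Nickl and Rei\ss{} (2012, Lemma 4), and the bound follows. In general, restrict $\tilde\nu$ to $[-R,R]$. The resulting laws converge to $\mu$ in total variation as $R\to\infty$.

(b) By Plancherel's identity the first quantity is at most $2\pi M^2\int|e^{isx}-1|^2x^{-2}dx\lesssim|s|$. For the second, split $\nu_j$ at $|x|=R$. The outer part has a Fourier transform of squared $L^2$-norm $O(1/R)$. The exponent of the inner part has a derivative of squared $L^2$-norm $O(R)$. The integral is therefore $O(1/R+V^2|\lambda-1|^2R)$. Take $R=1/(V|\lambda-1|)$.

(c) Integrate $|G(\lambda x)-G(x)|/|x|\le\big|\int_1^\lambda|G'(sx)|\,ds\big|$ over $x$.
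\end{proof}

\begin{lemma}\label{L2}
In both regimes:
\begin{enumerate}
\item $|\phi_j(1)|\asymp m_j$, and for all $u$ and $\lambda\neq0$,
\[
|\phi_j(u)|\gtrsim m_j(1+|u|)^{-\alpha},\qquad|\phi_j(\lambda u)/\phi_j(u)|\lesssim(1+|u|)^\alpha(1+|\lambda|^{-\alpha});
\]
\item $P_j([-d,d])\gtrsim d^\alpha m_j$ for $0<d\le1$, and $P_j([-R/u,R/u])\lesssim R^\alpha|\phi_j(u)|$ for $R\ge1$, $0<u\le1$;
\item $p_j(x)\lesssim m_j|x|^{\alpha-1}$ for almost all $|x|\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s>0$ and $s'=s/(4M+1)$. The moduli of the jumps of size at most $s'$ in one step have expected sum at most $s/2$. Independently, with probability $m(s')\gtrsim m(s)$ there is no larger jump. By Markov's inequality,
\begin{equation}\label{low}
\Pr(|X_1-\gamma|\le s)\gtrsim m(s).
\end{equation}
Assumption \ref{A1}(a) also gives
\begin{equation}\label{av}
s\int_0^{1/s}\log|\phi(u)|\,du=-\int\Big(1-\frac{\sin(x/s)}{x/s}\Big)\nu(dx)=\log m(s)+O(1).
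\end{equation}

In regime (F), \eqref{av} shows that $m(s)\gtrsim s^\alpha$ for $s\le1$, so \eqref{low} gives the first part of (b). Since $m_j$ is a constant, the other claims follow from Assumption \ref{A1}(b) and Lemma \ref{L1}(a).

In regime (U), iterating Assumption \ref{A2}(a) and using that $\Re\psi$ is even gives
\begin{equation}\label{osc}
|\Re\psi(\lambda u)-\Re\psi(u)|\lesssim1+\big|\log|\lambda|\big|,\qquad\lambda\ne0.
\end{equation}
Together with \eqref{av} this yields
\begin{equation}\label{phim}
|\phi(u)|\asymp m(1/|u|),\qquad u\ne0.
\end{equation}
By Assumption \ref{A2}(b), and since $m\asymp1$ on $[1,\infty)$,
\begin{equation}\label{dbl}
m(Rs)\lesssim R^\alpha m(s)\quad(R\ge1,\ s>0),\qquad m_i\lesssim2^{-\beta(i-j)}m_j\quad(i\ge j).
\end{equation}
Part (a) and the first part of (b) follow. So does the second part of (b), by Esseen's concentration inequality:
\[
\Pr(|X_1-\gamma|\le s)\lesssim s\int_{|u|\le1/s}|\phi(u)|\,du\lesssim m(s).
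\]

For (c), fix $s>0$ and put $\nu^s=(1-\omega(\cdot/s))\nu$ and $\Phi=\F\nu^s$. Then $\nu^s(\R)=-\log m(s)+O(1)$ and $\|\nu^s\|_\infty+\|\Phi\|_2^2\lesssim1/s$. By Fubini's theorem,
\[
\Phi(u)=\int K(v)\big(\psi(u)-\psi(u+v/s)\big)dv .
\]
For $|u|\ge1/s$, \eqref{osc} therefore gives
\[
|\Re\Phi(u)|\lesssim\int|K(v)|\Big(1+\big|\log|1+v/(su)|\big|\Big)dv\lesssim1,
\]
so $|e^\Phi-1-\Phi|\lesssim|\Phi|^2$ there. For $|u|\le1/s$ we have $\Phi(u)=\nu^s(\R)+\psi(u)+O(1)$, so $|e^{\Phi(u)}|\lesssim(s|u|)^{-\alpha}$ by \eqref{phim} and \eqref{dbl}. Also $\int_{|u|\le1/s}|\Phi|\lesssim1/s$ by the Cauchy--Schwarz inequality. Altogether $\|e^\Phi-1-\Phi\|_1\lesssim1/s$.

The compound Poisson law with L\'evy measure $\nu^s$ thus consists of an atom at zero of mass $O(m(s))$ and a density bounded by $Cm(s)/s$. Convolve it with the law having L\'evy measure $\nu-\nu^s$, and apply Lemma \ref{L1}(a) to the latter. The density of $X_1-\gamma$ is then $O(m(s)/s)$ on $\{|x|\ge s\}$. Choosing $s$ dyadic with $s\le|x|<2s$, rescaling and using \eqref{dbl} proves (c).
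\end{proof}

\subsection{Convergence of the Finite-Dimensional Distributions}

Throughout this subsection $n_j$ exceeds a sufficiently large constant.

\subsubsection{Locating the drift}\label{Sdrift}

\begin{lemma}\label{L3}
Outside an event of probability $O(n_j^{-\eta})$, we have $|\hat\gamma-\gamma|\le a_j/2$ and $\hat n_j\asymp n_j$.
\end{lemma}

\begin{proof}
Choose $2<\kappa<1/\alpha$ and put $d=n_j^{-\kappa}\le1/8$. By Lemma \ref{L2}(b) and Chebyshev's inequality, at least two of the $Z_k$ lie in $[-d,d]$, except with probability $O(n_j^{\kappa\alpha-1})$. If they do and $|\hat\gamma-\gamma|>a_j/2$, then two of the $Z_k$ lie outside $[-1/4,1/4]$ at distance at most $2d$. By Young's inequality and Lemma \ref{L2}(c), this has probability at most
\[
4dn^2\int_{|x|>1/4}p_j^2\lesssim n_j^{2-\kappa}.
\]
If $|\hat\gamma-\gamma|\le a_j/2$, then $\hat n_j$ lies between $n\Pn([-1/2,1/2])$ and $n\Pn([-2,2])$. Both are binomial with mean of order $n_j$, and Chebyshev's inequality concludes.
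\end{proof}

Outside the event of Lemma \ref{L3}, the pair $(b,r)=((\gamma-\hat\gamma_j)/a_j,r_j)$ lies in a deterministic set of bounded cardinality, all of whose elements satisfy
\begin{equation}\label{adm}
|b|\le1,\qquad4^r\asymp n_j.
\end{equation}
It therefore suffices to study $\hat\nu_j$ for deterministic pairs satisfying \eqref{adm}. Probability bounds carry over to the data-driven pair by a union bound. So do negligibility and asymptotic tightness, once they hold along every deterministic sequence of such pairs. From now on we fix such a pair, so that $Y_{jk}=Z_k+b$ and
\[
U=r2^r\asymp\sqrt{n_j}\log n_j,\qquad W=rU\asymp\sqrt{n_j}\log^2n_j .
\]

\subsubsection{Linearisation and approximation error}

Put $\lambda_v=1+v/W$ and $T_vx=\lambda_vx+bv/W$. The finite signed measure
\[
\hat P=\frac1n\sum_k\int K(v)\,\delta_{T_vZ_k}\,dv
\]
has Fourier transform $e^{-ibu}\hat\phi_j(u)$. Write
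\[
D=\F\hat P/\phi_j-1=B+S,\qquad B=\E D .
\]
For $|u|\le U$ we have $\omega(bu/W)=1$, and hence
\[
B(u)=\int K(v)e^{ibuv/W}\big(e^{\theta_v(u)}-1\big)dv,\qquad\theta_v(u)=\psi_j(\lambda_vu)-\psi_j(u).
\]
By Lemma \ref{L2}(a) and the rapid decay of $K$, the range $|v|>W/2$ contributes $O(W^{-2})$. On the remaining range,
\begin{equation}\label{theta}
\sup_{|u|\le U}e^{|\theta_v(u)|}\lesssim(1+|v|)^C,\qquad\sup_{|u|\le U}|\theta_v(u)|\to0\quad\text{as }n_j\to\infty\text{ for fixed }v.
\end{equation}
In regime (U) this follows from Assumption \ref{A2}(a), uniformly in $j$. In regime (F) it follows from
\[
|\theta_v(u)|\le\int\min(2,|vx|/r)\,\nu_j(dx)\lesssim1+\log(1+|v|)
\]
and $r\to\infty$. By dominated convergence, $\sup_{|u|\le U}|B(u)|\le1/4$ for large $n_j$.

\begin{lemma}\label{L4}
$\E\sup_{|u|\le U}|S(u)|\lesssim n_j^{-1/8}$.
\end{lemma}

\begin{proof}
By symmetry consider $u>0$. Let $e_W(y)=e^{iy}\omega(y/W)$, so that $|\phi_j(u)S(u)|=|(\Pn-P_j)e_W(u(\cdot+b))|$. For $u_0\le1$, the class $\{e_W(u(\cdot+b)):u\ge u_0\}$ has envelope $\one_A$ with $A=[-2W/u_0,2W/u_0]$.

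The real and imaginary parts of $e_W$ are differences of monotone functions bounded by $CW$. The translates and dilates of a monotone function form a VC-subgraph class of universally bounded index (cf.\ Nolan and Pollard, 1987, Lemma 22). So for every probability measure $\mu$ and $0<\eps\le1$ the class is covered by $(CW/\eps)^C$ balls of $L^2(\mu)$-radius $\eps$. Applying this to $\mu(\cdot\,|A)$ gives the same bound at radius $\eps\mu(A)^{1/2}$. The uniform entropy integral relative to the envelope is thus $O(\sqrt{\log W})$.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected supremum of the empirical process by a constant times this integral times the $L^2(P_j)$-norm of the envelope. With Lemma \ref{L2}(b),
\begin{equation}\label{vc}
\E\sup_{u\ge u_0}|\phi_j(u)S(u)|\lesssim\big(W^\alpha\log W\,|\phi_j(u_0)|/n\big)^{1/2}.
\end{equation}
Taking $u_0=1$ and using Lemma \ref{L2}(a) and $\alpha<1/2$,
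\[
\E\sup_{1\le u\le U}|S(u)|\lesssim U^\alpha(W^\alpha\log W/n_j)^{1/2}\lesssim n_j^{-1/8}.
\]
Next let $A_l=\{u\in(0,1]:2^{-l-1}<|\phi_j(u)|\le2^{-l}\}$ for $l\geq0$. This set is empty unless $2^l\lesssim1/m_j$. Letting $u_0\in A_l$ approach $\inf A_l$ in \eqref{vc} gives $\E\sup_{A_l}|S|\lesssim(2^lW^\alpha\log W/n)^{1/2}$. The sum over $l$ is $O((W^\alpha\log W/n_j)^{1/2})$.
\end{proof}

Thus $|D|\le1/2$ on $[-U,U]$, except with probability $O(n_j^{-1/8})$. On this event
\[
\Log\hat\phi_j(u)=ibu+\psi_j(u)+\log(1+D(u)),\qquad\ell:=\log|\hat\phi_j(1)|=\log m_j+O(1).
\]
For every $V>0$ the function $\F^{-1}[\omega(\cdot/V)\psi_j]=\int(K_V(\cdot-y)-K_V)\,\nu_j(dy)$ is integrable. Expanding the exponential in $\omega(\cdot/V)\exp(-\omega(\cdot/(2V))\psi_j)$ shows that
\[
Q_V:=\F^{-1}[\omega(\cdot/V)/\phi_j]\in L^1(\R)\cap L^\infty(\R).
\]

Call $f$ a \emph{test function} if $\|f\|_\infty+\TV(f)\le C_1$, where $C_1$ is a fixed, sufficiently large constant. Put
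\[
f^U=f*K_U,\qquad h_f^U(x)=\int f(x+y)Q_U(y)\,dy,\qquad g_f(x)=\int K(v)h_f^U(T_vx)\,dv .
\]
Since $\F^{-1}[\omega(\cdot/U)S]=(\hat P-\E\hat P)*Q_U$, we obtain the decomposition
\begin{equation}\label{dec}
\int f\hat\nu_j-\int f\,d\nu_j=(\Pn-P_j)g_f+\mathcal A(f)+\mathcal R(f),
\end{equation}
where
\begin{align*}
\mathcal A(f)&=b(f^U)'(0)-\ell f^U(0)+\int(f^U-f^U(0))\,d\nu_j-\int f\,d\nu_j,\\
\mathcal R(f)&=\int f\,\F^{-1}\big[\omega(\cdot/U)(B+\log(1+D)-D)\big].
\end{align*}
In \eqref{dec} and in $\mathcal A$ we take $f$ to vanish on $(-1,1)$. The inverse transform in $\mathcal R$ is a difference of integrable functions, so $\mathcal R(f)$ is defined for every bounded $f$.

We have $\|f^U-f\|_1\lesssim1/U$. If $f$ vanishes on $(-1,1)$, then also $|f^U|+|(f^U)'|\lesssim1/U$ on $[-1/2,1/2]$. Split the integrals in $\mathcal A(f)$ at $|x|=1/2$, and use $|x|\nu_j(x)\le M$ and $\ell+\nu_j(\{|x|>1/2\})=O(1)$. This gives
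\begin{equation}\label{Abound}
|\mathcal A(f)|\lesssim1/U\asymp n_j^{-1/2}/r .
\end{equation}

\subsubsection{Main stochastic term}\label{Smain}

Fix $\delta\in(0,1/2-\alpha)$.

\begin{proposition}\label{P1}
Let $f$ be a test function supported in $\{R\le|x|\le4R\}$ for some $R\ge1$, with $\|f\|_1\le\rho\lesssim1$. Then, uniformly in $R$,
\[
\|g_f\|_{L^2(P_j)}\lesssim m_j^{-1/2}\rho^\delta,\qquad\|g_f\|_\infty\lesssim m_j^{-1}U^{1/2}\rho^\delta .
\]
For fixed $j$ and $f$, $h_f^U$ converges in $L^2(P_j)$ to a limit $h_f$ as $U\to\infty$, and $g_f\to h_f$ in $L^2(P_j)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{Ff}
|\F f(u)|\lesssim\min\big(\rho,(1+|u|)^{-1}\big)\le\rho^\delta(1+|u|)^{\delta-1}.
\end{equation}
So the norm of $f$ in the Sobolev space $H^\alpha$ is $O(\rho^\delta)$. By Lemma \ref{L2}(a), $h_f=\F^{-1}[\F f/\phi_j(-\cdot)]$ satisfies $\|h_f\|_2\lesssim\rho^\delta/m_j$. Since $h_f^U=h_f*K_U$, we get $\|h_f^U\|_\infty\lesssim U^{1/2}\rho^\delta/m_j$. This proves the second bound.

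We next show that $h_f$ is bounded near zero. For $|x|\le1/2$ put $s=1/R$ and
\[
\tilde f_x(y)=f(x+y)/(1-e^{isy}).
\]
On the support of the numerator $1/2\le|sy|\le9/2<2\pi$. Hence $\|\tilde f_x\|_1\lesssim\rho$ and $\TV(\tilde f_x)\lesssim1$, so $\tilde f_x$ also satisfies \eqref{Ff}. For smooth $f$, Fourier inversion and a shift of the integration variable give
\begin{equation}\label{pseudo}
h_f(x)=\frac1{2\pi}\int\F\tilde f_x(-u)\Big(\frac1{\phi_j(u)}-\frac1{\phi_j(u+s)}\Big)du .
\end{equation}
The bracket has modulus at most $Cm_j^{-1}(1+|u|)^\alpha|\psi_j(u+s)-\psi_j(u)|$. By Lemma \ref{L1}(b) and the Cauchy--Schwarz inequality, the right-hand side is at most $Cm_j^{-1}\|\tilde f_x\|_{H^\alpha}$ in modulus. Mollification therefore extends \eqref{pseudo} to the given $f$, for almost all $|x|\le1/2$. As $x\mapsto\tilde f_x$ is continuous in $H^\alpha$, we may choose $h_f$ continuous on $[-1/2,1/2]$, with
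\[
\sup_{|x|\le1/2}|h_f(x)|\lesssim\rho^\delta/m_j .
\]

The same bound holds for $h_f^U$ on $[-3/8,3/8]$, because $\|K_U\one_{|\cdot|>1/8}\|_2\lesssim1/U$. If $|x|\le1/4$ and $|v|\le W/10$, then $|T_vx|\le3/8$. Moreover $U^{1/2}\int_{|v|>W/10}|K|\lesssim1/U$. Consequently $|g_f|\lesssim\rho^\delta/m_j$ on $[-1/4,1/4]$. By Minkowski's inequality,
\[
\|g_f\|_2\le\|h_f^U\|_2\int|K(v)||\lambda_v|^{-1/2}dv\lesssim\rho^\delta/m_j .
\]
The first bound now follows from the inequality
\begin{equation}\label{norm}
\|g\|_{L^2(P_j)}^2\lesssim m_j\Big(\sup_{|x|\le1/4}|g(x)|^2+\|g\|_2^2\Big),
\end{equation}
which is a consequence of Lemma \ref{L2}(b,c).

Finally, $h_f$ is square integrable and continuous on $[-1/2,1/2]$, and translations and dilations act continuously on $L^2(\R)$. The preceding estimates and dominated convergence show that $h_f^U$ and $g_f$ tend to $h_f$ both in $L^2(\R)$ and uniformly on $[-1/4,1/4]$. Apply \eqref{norm} again.
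\end{proof}

At scale $j=0$ the functions $f=f_{0,t}$ are not integrable. We split
\[
f=f^\flat+f^\sharp,\qquad f^\flat=f*K_{1/2},
\]
where $\|f^\sharp\|_1+\TV(f^\sharp)\lesssim1$. For $U\geq1$ the function $h_{f^\flat}^U$ equals $h_{f^\flat}:=\int f(\cdot+y)Q_{1/2}(y)\,dy$. Its supremum norm, total variation and Lipschitz constant are bounded uniformly in $t$. Hence $|g_{f^\flat}(x)-h_{f^\flat}(x)|\lesssim\min(1,(1+|x|)/W)$, and
\begin{equation}\label{flat}
\sup_t\|g_{f_{0,t}^\flat}-h_{f_{0,t}^\flat}\|_{L^2(P_0)}\to0 .
\end{equation}
For fixed $t$, $f$ is the sum of a function as in Proposition \ref{P1} and a smooth function with compactly supported derivative. So $f^\sharp$ is the sum of a function as in Proposition \ref{P1} and a Schwartz function. The last paragraph of the proof above applies to Schwartz functions as well. The convergence statement of Proposition \ref{P1} therefore holds for every $f_{j,t}$.

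Undoing the scaling and summing over $j$, we see that the limit \eqref{ht} exists and
\begin{equation}\label{hsum}
h_t(x)=\sum_jh_{f_{j,t}}\big((x-\gamma)/a_j\big),
\end{equation}
with each summand formed at its own scale. It is centred because $P_jh_f^U=f^U(0)\to0$.

\subsubsection{Remainder term}

First let $\|f\|_1+\TV(f)\lesssim1$, so that $|\F f(u)|\lesssim(1+|u|)^{-1}$. Then
\[
\mathcal R(f)=\frac1{2\pi}\int\F f(-u)\,\omega(u/U)\Big(B(u)+O\big(|B(u)|^2+|S(u)|^2\big)\Big)du .
\]
Put
\[
B_1(u)=\int_{|v|\le W/2}K(v)e^{ibuv/W}\theta_v(u)\,dv .
\]
By \eqref{theta}, Taylor's formula and the Cauchy--Schwarz inequality, for $|u|\le U$,
\[
|B(u)-B_1(u)|+|B(u)|^2\lesssim W^{-2}+\int_{|v|\le W/2}|K(v)|(1+|v|)^C|\theta_v(u)|^2dv .
\]
Lemma \ref{L1}(b), applied on dyadic intervals, gives
\[
\int_{-U}^U\frac{|\theta_v(u)|^2}{1+|u|}\,du\lesssim\frac{|v|\log U}W .
\]
So $B-B_1$ and $|B|^2$ contribute $O(W^{-1}\log U)$ to $\mathcal R(f)$. By Fubini's theorem, $B_1$ contributes
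\[
\int_{|v|\le W/2}K(v)\int\Big(f^U(\lambda_vx+bv/W)-f^U(x+bv/W)\Big)\nu_j(dx)\,dv .
\]
This is $O(1/W)$ by Lemma \ref{L1}(c). Therefore
\[
|\mathcal R(f)|\lesssim n_j^{-1/2}/r+\Xi,\qquad\Xi=\int_{-U}^U\frac{|S(u)|^2}{1+|u|}\,du .
\]
By Lemma \ref{L2}(a,b), treating $|u|\le1$ and $1\le|u|\le U$ separately,
\[
\E|S(u)|^2\le\frac{P_j([-2W/|u|,2W/|u|])}{n|\phi_j(u)|^2}\lesssim\frac{W^\alpha(1+|u|)^\alpha}{n_j}.
\]
Hence $\E\,\Xi\lesssim W^{2\alpha}/n_j$. Since $\alpha<1/2$, Markov's inequality shows that outside an event of probability $O(n_j^{-\eta})$,
\begin{equation}\label{Rbound}
|\mathcal R(f)|\lesssim n_j^{-1/2}/r\quad\text{for all $f$ with }\|f\|_1+\TV(f)\lesssim1 .
\end{equation}
This covers $f_{j,t}$ for $j\ge1$, and $f_{0,t}^\sharp$.

It remains to bound $\mathcal R(f_{0,t}^\flat)$. Here we expand the logarithm in the convolution algebra, as Buchmann and Gr\"ubel (2003) do in decompounding. For $g\in L^1(\R)$ with $\int g=0$ put $\|g\|_*=\sup_x|\int_{-\infty}^xg|$. Then
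\[
\Big|\int fg\Big|\le\TV(f)\|g\|_*,\qquad\|g*\tilde g\|_*\le\|g\|_*\|\tilde g\|_1 .
\]
Let $\sigma=(\hat P-P_0)*Q_1$, so that $\F\sigma=D$ on $[-1/2,1/2]$. We need three estimates.

First, since each $T_v$ is affine, $\|\sigma-\E\sigma\|_*$ is bounded by a constant times the Kolmogorov distance between $\Pn$ and $P_0$. It is therefore $O_P(n^{-1/2})$.

Second, with $G_x(z)=\int_{-\infty}^{x-z}Q_1$,
\[
\int_{-\infty}^x\E\sigma=\int K(v)\,\E\big[G_x(\lambda_vZ_1+bv/W)-G_x(Z_1)\big]dv .
\]
The norms $\|G_x\|_\infty$, $\|G_x'\|_\infty$ and $\|G_x'\|_1$ are bounded uniformly in $x$. Lemma \ref{L1}(a,c) for $|v|\le W/2$, and the decay of $K$ otherwise, give $\|\E\sigma\|_*\lesssim1/W$.

Third, $\|\sigma\|_1=o_P(1)$. Indeed $\|(\Pn-P_0)*Q_1\|_1\to0$ by the law of large numbers in $L^1(\R)$, and
\[
\E\|(\hat P-\Pn)*Q_1\|_1\le\int|K(v)|\,\E\|Q_1(\cdot-T_vZ_1)-Q_1(\cdot-Z_1)\|_1\,dv\to0
\]
by dominated convergence.

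When also $\|\sigma\|_1\le1/2$, we have
\[
\mathcal R(f^\flat)=\int f^\flat\Big(\E\sigma+\sum_{l\ge2}\frac{(-1)^{l-1}}l\sigma^{*l}\Big).
\]
Hence
\begin{equation}\label{Rflat}
\sup_t|\mathcal R(f_{0,t}^\flat)|\lesssim\|\E\sigma\|_*+\|\sigma\|_*\|\sigma\|_1=o_P(n^{-1/2}).
\end{equation}

For fixed $j$, \eqref{Abound}, \eqref{Rbound} and \eqref{Rflat} show that the last two terms of \eqref{dec} are $o_P(n^{-1/2})$, uniformly over $f=f_{j,t}$. For fixed $t$ the truncation in \eqref{est} is inactive with probability tending to one, because $\hat n_j\to\infty$ in probability. With Section \ref{Smain} and \eqref{hsum},
\[
\sqrt n\big(\hat N_n(t)-N(t)\big)=n^{-1/2}\sum_{k=1}^nh_t(X_k)+o_P(1).
\]
The finite-dimensional distributions thus converge to those of $\G$.

\subsection{Tightness}

We treat $t>0$; negative $t$ are handled in the same way. The functions $f_{j,t}$, $t>0$, are the functions $f_\tau=\chi_j\one_{[\tau,\infty)}$, $\tau\ge1$. Consider the continuous process
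\[
\V_n(\tau)=\sqrt{n_j}\,(\Pn-P_j)g_{f_\tau}.
\]
Bernstein's inequality in moment form states that for $q\ge2$,
\[
\|\sqrt n(\Pn-P_j)g\|_{L^q(\Pr)}\lesssim\sqrt q\,\|g\|_{L^2(P_j)}+q\|g\|_\infty/\sqrt n .
\]
By Proposition \ref{P1} and $(U/n_j)^{1/2}\lesssim n_j^{-1/5}$, we get for $0<\rho\le1$
\begin{equation}\label{inc}
\|\V_n(\tau+\rho)-\V_n(\tau)\|_{L^q(\Pr)}\lesssim(\sqrt q+qn_j^{-1/5})\rho^\delta .
\end{equation}

\subsubsection{The scales $j\ge1$}

Here $\V_n$ vanishes on $[4,\infty)$. For fixed $j$ it is tight by \eqref{inc} and Kolmogorov's criterion. Dyadic chaining gives, for $2/\delta\le q\le n_j^{2/5}$,
\[
\Big\|\sup_\tau|\V_n(\tau)|\Big\|_{L^q(\Pr)}\lesssim\sqrt q\sum_{l\ge0}2^{l/q}2^{-l\delta}\lesssim\sqrt q .
\]
Markov's inequality with $q=\min(cz^2,n_j^{2/5})$ yields
\[
\Pr\Big(\sup_\tau|\V_n(\tau)|>z\Big)\lesssim e^{-cz^2}+\exp(-n_j^{2/5}).
\]
This bound is trivial if $q<2/\delta$, so it holds for all $z>0$. Let
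\[
E_j=\sup_{t\neq0}\Big|\Big[\int f_{j,t}\hat\nu_j\Big]_{\hat n_j}-\int f_{j,t}\,d\nu_j\Big|
\]
be the error of the data-driven estimator at scale $j$. Since $0\le\int f_{j,t}\,d\nu_j\le M\log4$, truncation can only reduce the error once $\hat n_j\ge M\log4$. Combining the last bound with Section \ref{Sdrift}, \eqref{dec}, \eqref{Abound} and \eqref{Rbound}, we find
\begin{equation}\label{tail}
\Pr(\sqrt{n_j}E_j>z)\lesssim e^{-cz^2}+n_j^{-\eta},\qquad z>0,
\end{equation}
whenever $n_j$ exceeds a fixed constant.

\subsubsection{The scale $j=0$}

Split $\V_n=\V_n^\flat+\V_n^\sharp$ according to $f_\tau=f_\tau^\flat+f_\tau^\sharp$. The functions $g_{f_\tau^\flat}$ and $h_{f_\tau^\flat}$ lie in a fixed ball of bounded functions of bounded variation, which is a Donsker class. By \eqref{flat} and asymptotic equicontinuity, $\V_n^\flat$ converges in $\ell^\infty([1,\infty))$.

Write $g_\tau=g_{f_\tau^\sharp}$. We have $\|g_{f_{\tau+\rho}^\flat}-g_{f_\tau^\flat}\|_\infty\lesssim\rho$, so $g_{\tau+\rho}-g_\tau$ obeys the two bounds of Proposition \ref{P1}. Thus $\V_n^\sharp$ satisfies \eqref{inc}. Its variance at $\tau=1$ is bounded, so it is tight on compact intervals. It remains to prove that for every $\eps>0$,
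\begin{equation}\label{infty}
\lim_{T\to\infty}\limsup_n\Pr\Big(\sup_{\tau\ge T}|\V_n^\sharp(\tau)|>\eps\Big)=0 .
\end{equation}
For $\tau\ge2$ the function $f_\tau^\sharp$ is a translate of $f_2^\sharp$, whence
\[
g_\tau(x)=\frac1{2\pi}\int e^{iu(x-\tau+2)}\,\frac{\F f_2^\sharp(-u)}{\phi_0(u)}\,\omega\Big(\frac uU\Big)\,\omega\Big(\frac{u(x+b)}W\Big)du .
\]
The quotient is $O((1+|u|)^{\alpha-1})$. Plancherel's identity in the variable $\tau$ gives, uniformly in $x$ and $n$,
\[
\int_2^\infty|g_\tau(x)|^2d\tau\lesssim1,\qquad\int_2^\infty|g_{\tau+\rho}(x)-g_\tau(x)|^2d\tau\lesssim\rho^{2\delta}.
\]
It also shows that $\tau\mapsto g_\tau(x)$ converges in $L^2([2,\infty))$ for each $x$ as $n\to\infty$. By Fubini's theorem and dominated convergence,
\begin{equation}\label{L2tail}
\lim_{T\to\infty}\limsup_n\E\int_T^\infty\V_n^\sharp(\tau)^2d\tau=0 .
\end{equation}

Fix $q=4/\delta$. Rosenthal's inequality gives
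\[
\E|\sqrt n(\Pn-P_0)g|^q\lesssim\Big(\|g\|_{L^2(P_0)}^{q-2}+(\|g\|_\infty/\sqrt n)^{q-2}\Big)\|g\|_{L^2(P_0)}^2 .
\]
For $g=g_{\tau+\rho}-g_\tau$ the bracket is $O(\rho^{\delta(q-2)})$. Integrating over $\tau$ and $\rho$,
\[
\E\int_0^1\int_2^\infty\frac{|\V_n^\sharp(\tau+\rho)-\V_n^\sharp(\tau)|^q}{\rho^{1+\delta q/2}}\,d\tau\,d\rho\lesssim1 .
\]
We now use the Sobolev embedding $W^{\delta/2,q}\subset C^{\delta/4}$ on unit intervals. It shows that the supremum, over all unit intervals in $[2,\infty)$, of the $\delta/4$-H\"older seminorm of $\V_n^\sharp$ is $O_P(1)$. If this supremum is at most $H$ and $|\V_n^\sharp|$ exceeds $\eps$ somewhere on $[T,\infty)$, then $\int_T^\infty(\V_n^\sharp)^2\ge c(\eps,H)>0$. So \eqref{L2tail} implies \eqref{infty}.

We have shown that, for each fixed $j\ge0$, $\sqrt n$ times the error of the $j$th term of \eqref{est} is asymptotically tight in $\ell^\infty(\R\setminus\{0\})$. In particular the truncation is inactive for all $t$ simultaneously, with probability tending to one. Only finitely many terms contribute on $\{|t|\ge\zeta\}$. This proves Theorem \ref{T}(a).

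\subsubsection{Summation over the scales}

We now work in regime (U) and prove sufficiency in (b) and (c). Put $\eps_j=w(4a_j)/\sqrt{m_j}$. Since $w$ is monotone and $m_j\asymp m_{j+1}$, the integral $\mathcal I(w,c)$ is finite for all (respectively some) $c$ if and only if
\begin{equation}\label{sum}
\sum_j\exp(-c/\eps_j^2)<\infty
\end{equation}
for all (respectively some) $c$. In either case $\eps_j\to0$, so $w(t)\lesssim|t|^{\beta/2}$. As $|\hat N_n(t)|+N(t)\lesssim n(1+\log_+(1/|t|))$, the weighted process has bounded paths.

Let $\varrho=2^{-\beta/4}$ and $\tilde\eps_j=\sup_{i\ge j}\varrho^{i-j}\eps_i$. Then $\tilde\eps_j\to0$. Since $(\eps_i)$ is bounded,
\[
\sum_j\exp(-c/\tilde\eps_j^2)\le\sum_i\sum_{l\ge0}\exp(-c\varrho^{-2l}/\eps_i^2)\le C(c)\sum_i\exp(-c/\eps_i^2).
\]
So $(\tilde\eps_j)$ satisfies \eqref{sum} for the same values of $c$.

Fix $J\ge0$. Given $t$, let $i$ be the largest integer with $|t|<4a_i$. By \eqref{dbl}, the scales $j>J$ contribute to $\sqrt n\,w(t)|\hat N_n(t)-N(t)|$ at most
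\[
\sum_{J<j\le i}\eps_i\sqrt{m_i/m_j}\,\sqrt{n_j}E_j\lesssim\sum_{J<j\le i}\varrho^{i-j}\tilde\eps_j\sqrt{n_j}E_j\lesssim\Theta_{n,J},
\]
where $\Theta_{n,J}=\sup_{j>J}\tilde\eps_j\sqrt{n_j}E_j$.

For a large constant $\Lambda$ let $j_n=\max\{j:n_j\ge\Lambda\}$. Then $j_n\to\infty$ and $n_{j_n}\asymp\Lambda$. By \eqref{dbl}, $\sum_{j\le j_n}n_j^{-\eta}\lesssim\Lambda^{-\eta}$. Hence \eqref{tail} gives
\[
\Pr\Big(\max_{J<j\le j_n}\tilde\eps_j\sqrt{n_j}E_j>z\Big)\lesssim\sum_{j>J}\exp(-cz^2/\tilde\eps_j^2)+\Lambda^{-\eta}.
\]
For $j>j_n$ we use the truncation. The counts $\hat n_j$ decrease in $j$. By Lemma \ref{L3} at scale $j_n$, outside an event of probability $O(\Lambda^{-\eta})$,
\[
E_j\le\hat n_{j_n}+M\log4\lesssim\Lambda\quad\text{for all }j>j_n.
\]
In that case
\[
\sup_{j>j_n}\tilde\eps_j\sqrt{n_j}E_j\lesssim\Lambda^{3/2}\sup_{j>j_n}\tilde\eps_j\to0 .
\]
Letting first $n\to\infty$ and then $\Lambda\to\infty$, we obtain
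\[
\limsup_n\Pr(\Theta_{n,J}>z)\lesssim\sum_{j>J}\exp(-cz^2/\tilde\eps_j^2).
\]

If \eqref{sum} holds for all $c$, the right-hand side tends to zero as $J\to\infty$, for every $z>0$. The sum over the scales $j\le J$ is asymptotically tight and $w$ is bounded. So $\sqrt n\,w(\hat N_n-N)$ is asymptotically tight, and its finite-dimensional distributions identify the limit as $w\G$. If \eqref{sum} holds for some $c$, the right-hand side tends to zero for some $z$, which gives boundedness in probability.

\subsection{Necessity of the Integral Test}

\begin{proposition}\label{P2}
Grant Assumptions \ref{A1} and \ref{A2}. There is a constant $C_0$ such that if $w$ is a weight, $z>0$ and
\begin{equation}\label{ball}
\inf_{T\subset\R\setminus\{0\}\text{ finite}}\Pr\Big(\max_{t\in T}w(t)|\G(t)|\le z\Big)>0,
\end{equation}
then \eqref{sum} holds with $c=C_0z^2$.
\end{proposition}

\begin{proof}
We extract from $\G$ one nondegenerate variable per scale and show that these variables are weakly correlated.

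Take a smooth $f:\R\to[0,1]$ supported in $\{1\le|x|\le R_0\}$ and equal to one on $\{2\le|x|\le R_0/2\}$. By Assumption \ref{A2}(b) we can fix $R_0$ and $j_0$ such that $\int f^2d\nu_j\ge1$ for all $j\ge j_0$. Let $H_j=\F^{-1}[\F f/\phi_j(-\cdot)]$ and let $Z$ have law $P_j$. Lemma \ref{L2} and Fourier inversion give
\begin{equation}\label{H}
\|H_j\|_\infty+\|H_j\|_2\lesssim1/m_j,\qquad\E|H_j(Z)|\lesssim1,\qquad\E H_j(Z+y)=f(y).
\end{equation}
For the middle bound, use $\|H_j\|_\infty$ on $[-1,1]$ and the Cauchy--Schwarz inequality outside.

We claim that
\begin{equation}\label{var}
\E H_j(Z)^2\gtrsim1/m_j,\qquad j\ge j_0 .
\end{equation}
Realise $Z$ as the sum of the points $y_i$ of a Poisson process with intensity $\nu_j$, and let $Y=\sum_if(y_i)$. We use Mecke's formula,
\[
\E[YG(Z)]=\int f(y)\,\E G(Z+y)\,\nu_j(dy)\quad\text{for bounded measurable }G.
\]
It gives $\E[YH_j(Z)]=\int f^2d\nu_j\ge1$. For $R\ge2R_0$ it also gives, by Lemma \ref{L2}(c),
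\[
\E\big[Y|H_j(Z)|\one_{|Z|>R}\big]\lesssim\|H_j\|_2\,\|p_j\one_{|x|>R/2}\|_2\lesssim R^{\alpha-1/2}.
\]
Fix $R$ so that the left-hand side is at most $1/2$. The second-order Mecke formula and Lemma \ref{L2}(b) yield
\begin{align*}
\E[Y^2\one_{|Z|\le R}]&=\int f(y)^2\Pr(|Z+y|\le R)\,\nu_j(dy)\\
&\quad+\iint f(y)f(y')\Pr(|Z+y+y'|\le R)\,\nu_j(dy)\nu_j(dy')\lesssim m_j .
\end{align*}
Since $\E[YH_j(Z)\one_{|Z|\le R}]\ge1/2$, the Cauchy--Schwarz inequality proves \eqref{var}.

Extend $h_t\mapsto\G(t)$ to a linear isometry on the closed span of the $h_t$ in $L^2(P)$. Approximate $f(\cdot/a_j)$ uniformly by step functions $\sum_ic_i\one_{I_{t_i}}$ supported in $\{a_j\le|x|\le R_0a_j\}$, with $|t_i|\ge a_j$ and $\sum_i|c_i|\le\TV(f)$. Apply Proposition \ref{P1} to the differences, on finitely many annuli. It shows that $\sum_ic_ih_{t_i}\to H_j((\cdot-\gamma)/a_j)$ in $L^2(P)$.

Let $\xi_j$ be the image of $\sqrt{m_j}H_j((\cdot-\gamma)/a_j)$ under the isometry. If $T_0$ is the countable set of all the points $t_i$ used, then almost surely
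\[
\eps_{j+2}|\xi_j|\lesssim\sup_{t\in T_0}w(t)|\G(t)|\quad\text{for all }j\ge j_0 .
\]
So \eqref{ball} implies
\begin{equation}\label{box}
\Pr\big(|\xi_j|\le Cz/\eps_{j+2}\text{ for all }j\ge j_0\big)>0 .
\end{equation}
By \eqref{var} the variances of the $\xi_j$ are bounded below. For $i<j$, \eqref{H} and \eqref{dbl} give
\[
|\E\xi_i\xi_j|\le\sqrt{m_im_j}\,\|H_i\|_\infty\,\E|H_j(Z)|\lesssim\sqrt{m_j/m_i}\lesssim2^{-\beta(j-i)/2}.
\]
Along each residue class modulo a sufficiently large integer, the covariance matrix of $(\xi_j)$ is therefore diagonally dominant. It dominates $s_0^2$ times the identity for some $s_0>0$.

Anderson's inequality states that adding an independent vector to a centred Gaussian vector cannot increase the probability of a symmetric convex set. With $\xi$ standard normal, \eqref{box} thus implies
\[
\prod_j\Pr(s_0|\xi|\le Cz/\eps_{j+2})>0
\]
over each residue class. Hence $\sum_j\Pr(s_0|\xi|>Cz/\eps_{j+2})<\infty$. Since $\Pr(|\xi|>x)\gtrsim e^{-x^2}$, the proposition follows.
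\end{proof}

Let $\tilde N_n$ be any estimator as described after Theorem \ref{T}. By part (a), $\hat N_n$ is one.

Suppose $\sqrt n\,w(\tilde N_n-N)$ has a tight limit. For every $z>0$, this limit charges some ball of radius $z$. Anderson's inequality, applied to the finite-dimensional marginals, removes both the centre of the ball and the convolution factor. So \eqref{ball} holds for every $z$, and $\mathcal I(w,c)<\infty$ for all $c$.

Suppose instead that $\sqrt n\sup_tw(t)|\tilde N_n(t)-N(t)|$ is bounded in probability. Then for some $z$ it is at most $z$ with probability at least $1/2$, for all large $n$. The portmanteau theorem and Anderson's inequality give \eqref{ball} for this $z$, so $\mathcal I(w,c)<\infty$ for some $c$. This completes the proof of Theorem \ref{T}. \qed

\end{document}
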